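# An information law for group subproblem bounds in multistage stochastic programs with bounded recovery cost

Claude

*Autonomous unpublished manuscript*

**Abstract** The lower bound $MEGSO(k,R)$ for a multistage stochastic program averages subproblems containing $R$ fixed scenarios and $k$ of the other $K=S-R$. We determine its gap for programs in which a wrong state can be corrected at bounded cost. On any scenario tree with $H$ stages, the gap is within $O(\sqrt H)$ of an explicit part of the expected value of perfect information. For stationary programs with bounded stage costs, driven by a finite-valued ergodic process of positive entropy rate, the relative size of this part does not depend on the costs or constraints, up to an error $o(H)$ in the gap. For independent equiprobable data, with the first $R$ scenarios fixed, the gap is the fraction $\frac KS\frac{\log(K/k)}{\log S}$ of the expected value of perfect information, up to an error bounded uniformly in $H$, $k$ and $R$. We deduce the exponential growth rate of the smallest subproblems reaching a given relative accuracy, and compare the formula with published results on a transportation problem.

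**Keywords** Multistage stochastic programming · Group subproblems · Mixed-integer programs · Expected value of perfect information · Entropy · Bounds

## 1 Introduction

A multistage stochastic program that is too large to solve can be bounded from below by solving it on small groups of scenarios. The user must then decide how large the groups should be and how many scenarios they should all share.

For two stages the method starts with the pairs subproblems of Birge [4], extended to larger groups in [16]. Multistage versions appear in [11,17], refinement chains in [13] and sampled partitions in [1]; see [14] for a recent survey. Maggioni, Allevi and Bertocchi [12] introduced the two-parameter family $MEGSO(k,R)$ studied here. It lies between the wait-and-see value $WS$ and the optimal value $RP$.

This theory is concerned with validity and monotonicity of the bounds. It does not say where between $WS$ and $RP$ a bound falls, and one might expect the answer to depend entirely on the problem. Yet the gaps tabulated in [12] are strikingly regular: almost linear in $R$ and almost logarithmic in $k$. We ask whether there is a law behind this.

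We show that there is one when the cost of recovering from a wrong state is bounded by a constant $G$. Neither convexity nor continuity of the decision variables is needed. The results are the following.

1. On every scenario tree, $MEGSO$ is within $7G\sqrt H$ of the value obtained by a simple rule. A non-reference scenario is charged its here-and-now cost while its conditional probability is at most $k/K$, and its wait-and-see cost afterwards. Reference scenarios are charged their here-and-now cost (Theorem 3.1). On regular equiprobable trees whose first $R$ scenarios are fixed, the error is at most $18GK/S$ (Theorem 3.2).

2. For stationary programs with bounded stage costs and independent equiprobable data, again with the first $R$ scenarios fixed,
$$RP-MEGSO(k,R)=\frac KS\,\frac{\log (K/k)}{\log S}\,(RP-WS)+O\!\left(\frac KS\right),\tag{1}$$
uniformly in $H$, $k$ and $R$ (Theorem 4.1). The factor multiplying $RP-WS$ is the fraction of the entropy of the scenario that a group reveals.

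3. A corresponding formula holds for all finite-valued ergodic data of positive entropy rate and all reference sets. Its error is $o(H)$, and $O(\sqrt H)$ for independent data (Theorem 4.2). The order $\sqrt H$ cannot be improved.

The closest earlier observation known to us is that of Shapiro [18]: sampling whole paths gives a valid multistage lower bound which need not be consistent. Sample sizes for conditional sampling are estimated in [19]. Our results give the leading term of the gap for each program in the class, rather than a worst-case estimate. The value of side information equals a mutual information in Kelly's horse race [9] and is bounded by one in portfolio selection [2], but those results rely on logarithmic utility. Here the costs are general, and the proportionality comes from the way the groups are formed.

The proofs borrow three ideas. Martingale penalties come from information relaxation duality [6]. A second moment truncated by a likelihood ratio comes from channel resolvability [8]. The stage at which random paths separate is familiar from digital trees [15].

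Section 2 fixes the notation and the assumption. Section 3 treats a given tree and Section 4 stationary programs. Section 5 deals with the size of the subproblems, Section 6 with the data of [12], and Section 7 concludes.

## 2 Preliminaries

Consider a finite scenario tree with stages $1,\dots,H$, where $H\ge2$. The nodes of stage $t$ form the set $\mathscr N^t$. Node $\ell$ has probability $p^\ell>0$ and ancestor $a(\ell)$. Scenario $j\in\{1,\dots,S\}$ has probability $\pi_j$ and visits the nodes $\ell_1(j),\dots,\ell_H(j)$. We write $[\ell]$ for the set of scenarios through $\ell$, and $E$ for expectation over the scenario.

The decision at $\ell$ belongs to a set $\mathcal X_\ell$. Given the decision $u\in\mathcal X_{a(\ell)}$, it must lie in a nonempty set $X_\ell(u)\subseteq\mathcal X_\ell$, and choosing $y$ costs $f_\ell(u,y)$. At the root, $u$ is a fixed dummy. In the mixed-integer linear case, $X_\ell(u)=\{y\in\mathcal X_\ell:T^\ell u+W^\ell y=h^\ell\}$ and $f_\ell(u,y)=c^\ell y$. We assume that all minima below are attained.

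A *plan from* $(\ell,u)$ assigns feasible decisions to all nodes of the subtree rooted at $\ell$, given $u$. A *plan* is a plan from the root. Since the feasible sets are nonempty, feasible decisions on part of the tree, closed under taking ancestors, extend to a plan. Let $f_t(x,j)$ be the cost of plan $x$ at stage $t$ of scenario $j$, and let $F(x,j)=\sum_tf_t(x,j)$. Then
$$RP=\min_x\sum_j\pi_jF(x,j),\qquad WS=\sum_j\pi_j\min_xF(x,j).$$

The following assumption is in force unless stated otherwise.

**Assumption 2.1 (Bounded recovery cost)** *There is $G\ge0$ with the following property. For every non-root node $\ell$, all $u,u'\in\mathcal X_{a(\ell)}$ and every plan $y$ from $(\ell,u')$, there is a plan $\hat y$ from $(\ell,u)$ whose cost on the path from $\ell$ to any node of its subtree exceeds that of $y$ by at most $G$.*

We say that $\hat y$ *recovers* $y$. The results are informative when $G$ does not grow with $H$, as in the following two cases.

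- The set $X_\ell(u)$ does not depend on $u$, and $|f_\ell(u,y)-f_\ell(u',y)|\le G$. This covers mixed-integer linear programs with uniformly bounded decisions and data whose linking constraints carry penalized slacks.
- Stage costs lie in $[0,C]$, and any plan can be joined from any state within $d$ stages. Then $G=dC$.

Fix a set $\mathscr R$ of $R<S$ reference scenarios, possibly empty. The other $K=S-R$ scenarios are called *free* and form the set $\mathscr K$. For $1\le k\le K$ put
$$q=k/K,\qquad \kappa=\pi(\mathscr K).$$
For $\Psi\subseteq\mathscr K$ with $|\Psi|=k$, the group subproblem and the bound of [12] are
$$z(\Psi)=\min_x\Big\{\sum_{i\in\mathscr R}\pi_iF(x,i)+\frac{\kappa}{\pi(\Psi)}\sum_{i\in\Psi}\pi_iF(x,i)\Big\},$$
$$MEGSO(k,\mathscr R)=\frac{\sum_\Psi\pi(\Psi)z(\Psi)}{\binom{K-1}{k-1}\kappa}.$$
We write $MEGSO(k,R)$ when $\mathscr R=\{1,\dots,R\}$.

Let $\mathbb P$ and $\mathbb E$ refer to a uniformly chosen $k$-subset $\Psi$ of $\mathscr K$. For distinct free $j,j'$ we have $\mathbb P(j\in\Psi)=q$ and $\mathbb P(j,j'\in\Psi)\le q^2$. Define the weights
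$$w_i=\frac{\pi(\Psi)}{q\kappa}\quad(i\in\mathscr R),\qquad w_i=\frac{\mathbf 1\{i\in\Psi\}}{q}\quad(i\in\mathscr K).$$
Since $\binom{K-1}{k-1}=q\binom Kk$,
$$MEGSO(k,\mathscr R)=\mathbb E\min_x\sum_i\pi_iw_iF(x,i),\qquad \mathbb Ew_i=1.\tag{2}$$

## 3 The Gap of *MEGSO* on a Given Scenario Tree

Fix an optimal plan $x^*$ for $RP$ and, for each $j$, a plan $x^j$ minimizing $F(\cdot,j)$. Put
$$d_t(j)=f_t(x^*,j)-f_t(x^j,j),\qquad\text{so that}\qquad RP-WS=\sum_j\pi_j\sum_{t=1}^Hd_t(j).$$
For a free scenario let
$$\tau_j=\#\{t:\ \pi_j\le q\,p^{\ell_t(j)}\},\tag{3}$$
and for a reference scenario let $\tau_j=H$. The stages counted in (3) are $1,\dots,\tau_j$, because $p^{\ell_t(j)}$ is nonincreasing in $t$. We compare the gap with
$$\Lambda=\sum_{j\in\mathscr K}\pi_j\sum_{t>\tau_j}d_t(j).$$
The benchmark costs
$$B_j=\sum_{t\le\tau_j}f_t(x^*,j)+\sum_{t>\tau_j}f_t(x^j,j)$$
satisfy $\sum_j\pi_jB_j=RP-\Lambda$.

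### 3.1 Properties of the optimal plans

**Lemma 3.1** *For every scenario $j$, every plan $y$ and $0\le s<t\le H$,*
$$\sum_{r=s+1}^tf_r(x^j,j)\le\sum_{r=s+1}^tf_r(y,j)+G\,\mathbf 1\{s>0\}+G\,\mathbf 1\{t<H\}.$$

*Proof* Along $j$, follow $x^j$ up to stage $s$, recover $y$ on stages $s+1,\dots,t$, and recover $x^j$ afterwards. The first recovery is unnecessary if $s=0$, and the second if $t=H$. The total cost is at least $F(x^j,j)$. Cancelling the common terms gives the claim. □

Let $Q_\ell(u)$ be the least conditional expected cost of a plan from $(\ell,u)$. Put $V_\ell(y)=\sum_{a(\ell')=\ell}(p^{\ell'}/p^\ell)Q_{\ell'}(y)$, which is zero at the leaves. Then
$$Q_\ell(u)=\min_{y\in X_\ell(u)}\{f_\ell(u,y)+V_\ell(y)\},\tag{4}$$
and $x^*$ attains this minimum at every node. By Assumption 2.1, each of $Q_\ell$ and $V_\ell$ varies by at most $G$ over its domain.

**Lemma 3.2** *For every plan $x$ there is a martingale $M_t(j)=\sum_{s\le t}\mu(\ell_s(j))$ on the tree, with $M_0=M_1=0$, $|\mu|\le2G$ and $EM_H^2\le G^2(H-1)$, such that*
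$$\sum_{s\le t}\big(f_s(x,j)-f_s(x^*,j)\big)\ge M_t(j)-G\,\mathbf 1\{t<H\},\qquad 0\le t\le H.$$

*Proof* Write $x_\ell$ for the decision of $x$ at $\ell$, and put
$$\delta_\ell=Q_\ell(x_{a(\ell)})-Q_\ell(x^*_{a(\ell)}),\qquad\bar\delta_\ell=V_\ell(x_\ell)-V_\ell(x^*_\ell).$$
Both are at most $G$ in absolute value. Moreover $\delta$ vanishes at the root and $\bar\delta$ at the leaves.

For non-root $\ell$ let $\mu(\ell)=\delta_\ell-\bar\delta_{a(\ell)}$. As $\bar\delta_\ell$ is the conditional mean of $\delta$ over the successors of $\ell$, these increments have conditional mean zero and conditional variance at most $G^2$.

By (4), the cost of $x$ at $\ell$ exceeds that of $x^*$ by at least $\delta_\ell-\bar\delta_\ell$. Summing over the first $t\ge1$ nodes of $j$ gives $M_t(j)-\bar\delta_{\ell_t(j)}$. □

### 3.2 Estimates of the gap

**Theorem 3.1** *Under Assumption 2.1, for every scenario tree, reference set $\mathscr R$ and group size $k$,*
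$$-7G\le RP-MEGSO(k,\mathscr R)-\Lambda\le7G\sqrt{\kappa H}.$$
*If the scenarios are equiprobable, $-7G$ can be replaced by $-7G\kappa$.*

*Proof* We proceed in three steps:

(i) we construct a plan for each group, which gives the left inequality;

(ii) we reduce the right inequality to a martingale estimate;

(iii) we prove that estimate.

(i) Fix $\Psi$. Call $j\in\Psi$ *active* at the nodes $\ell_t(j)$ with $t>\tau_j$. Starting from the root, give each node a *mode* in $\Psi\cup\{*\}$ as follows. If the mode of the ancestor is a scenario through the node, keep it. Otherwise take the first member of $\Psi$ active at the node, or $*$ if there is none.

The *target* of mode $j$ is $x^j$, and that of mode $*$ is $x^*$. Define a plan $x$ by following the target of the root and, at each change of mode, recovering the new target until the next change.

Let $i\in\mathscr R\cup\Psi$ and $e_i=\mathbf 1\{i\in\Psi\}$. Let $D_i$ be the number of $j\in\Psi\setminus\{i\}$ that are active at some node of $i$. Divide the path of $i$ into maximal runs of constant mode, and call a run *false* if its mode is neither $i$ nor $*$.

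A mode $j$ is kept until the path leaves $j$, so there are at most $D_i$ false runs. There are at most $e_i$ runs of mode $i$, and such a run lasts until the leaf. Hence there are at most $D_i+1$ runs of mode $*$. The mode therefore changes at most $2D_i+e_i$ times, and each change adds at most $G$ to the cost of the targets.

Mode $*$ occurs only at stages $t\le\tau_i$, and mode $i$ only at stages $t>\tau_i$. On these runs the target has exactly the stage costs that appear in $B_i$.

On a false run of mode $j$, the scenarios $i$ and $j$ visit the same nodes. Cutting between stages $\tau_i$ and $\tau_i+1$ divides the false runs into at most $D_i+e_i$ segments. On each of them Lemma 3.1, with $y=x^*$ or $y=x^i$, shows that the target exceeds the corresponding part of $B_i$ by at most $2G$. Consequently
$$F(x,i)\le B_i+G(4D_i+3e_i),$$
and (2) gives
$$MEGSO(k,\mathscr R)\le RP-\Lambda+3G\kappa+4G\sum_i\pi_i\,\mathbb E[w_iD_i].\tag{5}$$

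For free $j$ with $\tau_j<H$ let $\nu_j=\ell_{\tau_j+1}(j)$. By (3), $q\,p^{\nu_j}<\pi_j$. Such a $j$ counts in $D_i$ exactly when $j\in\Psi$ and $i\in[\nu_j]\setminus\{j\}$. For $i\ne j$,
$$\mathbb E[w_i\mathbf 1\{j\in\Psi\}]\le q+\frac{\pi_j}{\kappa}\mathbf 1\{i\in\mathscr R\}.$$
The sum in (5) is thus at most
$$\sum_jq\,p^{\nu_j}+\sum_j\frac{\pi_j}\kappa(1-\kappa)\le\kappa+(1-\kappa)=1.$$
For equiprobable scenarios $w_i=1$ on $\mathscr R$, so the term $\pi_j/\kappa$ can be dropped and the sum is at most $\kappa$. This proves the left inequality in both forms.

(ii) For each $\Psi$ let $x$ attain the minimum in (2), and let $M$ be its martingale from Lemma 3.2. Both depend on $\Psi$. Apply Lemma 3.2 up to stage $\tau_i$ and Lemma 3.1 after it. This gives
$$F(x,i)\ge B_i+M_{\tau_i}(i)-2G\,\mathbf 1\{i\in\mathscr K\}.$$
Hence
$$RP-MEGSO(k,\mathscr R)-\Lambda\le2G\kappa+\mathbb E|Y|,\qquad Y=\sum_i\pi_iw_iM_{\tau_i}(i).\tag{6}$$

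(iii) Since $EM_H=0$,
$$\Big|\sum_{i\in\mathscr R}\pi_iM_H(i)\Big|=\Big|\sum_{i\in\mathscr K}\pi_iM_H(i)\Big|\le G\sqrt{\kappa(H-1)}.$$
The reference scenarios have a common weight of mean one, so they contribute at most this amount to $\mathbb E|Y|$.

Free scenarios with $\tau_j=0$ contribute nothing, and we omit them from the sums below. For the others let $\lambda_j=\ell_{\tau_j}(j)$ and $\alpha_j=\pi_j/p^{\lambda_j}$. By (3), $\alpha_j\le q$. Put
$$A(i)=\frac1q\sum_{j\in\Psi}\alpha_j\mathbf 1\{i\in[\lambda_j]\},\qquad \overline M(i)=\max_t|M_t(i)|.$$
Since $M_{\tau_j}$ is constant on $[\lambda_j]$,
$$\Big|\frac1q\sum_{j\in\Psi}\pi_jM_{\tau_j}(j)\Big|\le E[A\overline M].$$
Doob's inequality gives $E\overline M^2\le4G^2(H-1)$ for every $\Psi$. Moreover,
$$\mathbb E\,EA^2\le\frac1q\sum_j\alpha_j^2p^{\lambda_j}+\sum_{j\ne j'}\alpha_j\alpha_{j'}\,\pi([\lambda_j]\cap[\lambda_{j'}]),$$
where the sums run over free scenarios.

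The first term is at most $\sum_j\pi_j\le\kappa$. A summand of the second vanishes unless one node lies in the subtree of the other. If $\lambda_{j'}$ lies in the subtree of $\lambda_j$, the summand equals $\alpha_j\pi_{j'}$, and $j'\in[\lambda_j]$. So the second term is at most $2\sum_j\alpha_jp^{\lambda_j}\le2\kappa$.

By the Cauchy–Schwarz inequality, $\mathbb E\,E[A\overline M]\le2G\sqrt{3\kappa(H-1)}$. Therefore $\mathbb E|Y|\le5G\sqrt{\kappa(H-1)}$, and (6) completes the proof. □

Call a tree *regular* if the scenarios are equiprobable and every node of stage $t<H$ has the same number $b_t\ge2$ of successors. We number its scenarios from left to right, so that each $[\ell]$ is an interval. Let $S_t$ be the number of scenarios through a node of stage $t$. All free scenarios then have the same value
$$\tau_j=\tau:=\max\{t:\ S_t\ge K/k\}.$$

**Theorem 3.2** *Under Assumption 2.1, on a regular tree with $\mathscr R=\{1,\dots,R\}$,*
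$$|RP-MEGSO(k,R)-\Lambda|\le18\,G\,K/S.$$

*Proof* Here $\kappa=K/S$. By Theorem 3.1 and (6), it suffices to show that $\mathbb E|Y|\le16G\kappa$. Write $Y=\sum_{t=2}^HY_t$, where
$$Y_t=\sum_{\ell\in\mathscr N^t}\mu(\ell)\sum_{i\in[\ell],\ \tau_i\ge t}\pi_iw_i .$$

(i) Let $t\le\tau$ and $K_\ell=|\mathscr K\cap[\ell]|$. Since $\sum_{\ell\in\mathscr N^t}p^\ell\mu(\ell)=0$,
$$Y_t=\sum_{\ell\in\mathscr N^t}\mu(\ell)\,\frac{|\Psi\cap[\ell]|-qK_\ell}{qS}.$$
If $K\le S_t$, all free scenarios pass through the last node of the stage, and $Y_t=0$.

Otherwise at most $2K/S_t$ nodes have $K_\ell>0$. The hypergeometric variable $|\Psi\cap[\ell]|$ has mean $qK_\ell$ and variance at most $qK_\ell$. By the Cauchy–Schwarz inequality,
$$\mathbb E|Y_t|\le\frac{2G}{qS}\sum_\ell\sqrt{qK_\ell}\le2G\kappa\sqrt{\frac2{qS_t}}.$$
As $qS_t\ge2^{\tau-t}$, these terms sum to less than $10G\kappa$.

(ii) Call a node *mixed* if both reference and free scenarios pass through it. Each stage $s$ has at most one mixed node. Let $\rho_s$ be the total probability of the free scenarios through it, with $\rho_s=0$ if there is none. If $\tau<H$, then $\rho_s\le\min\{K,S_s\}/S$ and $S_{\tau+1}<K$ give
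$$\sum_{s\ge\tau}\rho_s\le\frac{K+2S_{\tau+1}}S\le3\kappa.\tag{7}$$
If $\tau=H$, the sum is zero.

For $t>\tau$ we have $Y_t=\sum_{\ell\in\mathscr N^t}\mu(\ell)\,\pi(\mathscr R\cap[\ell])$. The successors of a node that is not mixed contribute zero in total. Those of the mixed node contribute $-\sum\mu(\ell)\,\pi(\mathscr K\cap[\ell])$. Thus $|Y_t|\le2G\rho_{t-1}$, and by (7) these terms sum to at most $6G\kappa$. □

## 4 The Information Law for Stationary Programs

Let $\xi^1,\xi^2,\dots$ be a stationary ergodic process on a finite alphabet, and put $n=H-1$. The nodes of stage $t$ are the words $(\xi^1,\dots,\xi^{t-1})$ of positive probability. We call the resulting family of programs, indexed by $H$, *stationary* if:

- all nodes have the same decision set, and the data at the root do not depend on $H$;
- at every other node, $X_\ell$ and $f_\ell$ depend only on the last letter of $\ell$, in the same way for all stages and horizons;
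- all stage costs lie in $[0,C]$, and Assumption 2.1 holds with the same $G$ for all $H$.

In particular $|d_t|\le C$. Logarithms are natural unless a base is shown.

### 4.1 Independent data

**Lemma 4.1** *For a stationary program with independent letters there is $\Delta\in[0,C]$ such that, for every $H$ and every node $\ell$ of stage $s$,*
$$\Big|E\Big[\sum_{t>s}d_t\ \Big|\ \ell\Big]-(H-s)\Delta\Big|\le2G.$$
*In particular, $|RP-WS-n\Delta|\le2G+C$.*

*Proof* Let $V_m(u)$ be the optimal expected cost of $m$ further periods from the state $u$. By independence, $V_\ell=V_{H-s}$. The sequence $\inf_uV_m(u)$ is superadditive, the sequence $\sup_uV_m(u)$ is subadditive, and they differ by at most $G$. By Fekete's lemma there is $v$ such that $mv$ lies between them for all $m$. Hence
$$|V_m(u)-mv|\le G.\tag{8}$$

Let $U_m(u)$ be the optimal cost of $m$ periods from $u$ when their letters are known in advance. For each word it varies by at most $G$ with $u$. The same argument gives $v^\circ\in[0,v]$ with
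$$E\inf_uU_m(u)\le mv^\circ\le E\sup_uU_m(u)\le E\inf_uU_m(u)+G.\tag{9}$$

After stage $s$, the conditional expected cost of $x^*$ is a value of $V_{H-s}$. The cost of $x^j$ on $j$ after stage $s$ is a value of $U_{H-s}$. So $\Delta=v-v^\circ$ has the required property. The last claim is the case $s=1$, together with $|d_1|\le C$. □

**Theorem 4.1** *Consider a stationary program whose letters are independent and uniform on $b\ge2$ values, with the scenarios in lexicographic order. For all $H\geq 2$, $0\le R<S$ and $1\le k\le K$,*
$$\Big|RP-MEGSO(k,R)-\frac KS\,\frac{\log(K/k)}{\log S}\,(RP-WS)\Big|\le(22G+8C)\frac KS.$$

*Proof* The tree is regular, $S=b^n$ and $H-\tau=\lceil\log_b(K/k)\rceil$. For free $j$ let $s_j$ be the first stage $s\ge\tau$ with $[\ell_s(j)]\subseteq\mathscr K$. The distinct sets $[\ell_{s_j}(j)]$ partition $\mathscr K$, so Lemma 4.1 gives
$$\Big|\sum_{j\in\mathscr K}\pi_j\Big(\sum_{t>s_j}d_t(j)-(H-s_j)\Delta\Big)\Big|\le2G\kappa.$$
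By (7), $\sum_{j\in\mathscr K}\pi_j(s_j-\tau)=\sum_{s\ge\tau}\rho_s\le3\kappa$. Replacing $s_j$ by $\tau$ therefore changes the expression by at most $6C\kappa$. Removing the ceiling changes it by at most $C\kappa$. Thus
$$|\Lambda-\kappa\Delta\log_b(K/k)|\le(2G+7C)\kappa.$$
Since $\log_b(K/k)\le n$, replacing $\Delta$ by $(RP-WS)/n$ adds at most $(2G+C)\kappa$. Theorem 3.2 adds $18G\kappa$. □

**Remark 4.1** Give the pair $(i,\Psi)$ the probability $\pi_iw_i/\binom Kk$. By (2), $MEGSO$ is the optimal cost of a decision maker who is shown $\Psi$ at the outset. For equiprobable scenarios the marginal law of $\Psi$ is uniform, and its mutual information with the scenario is
$$\sum_i\pi_i\,\mathbb E[w_i\log w_i]=\frac KS\log\frac Kk.$$
The entropy of the scenario is $\log S$. So the coefficient in (1) is exactly the fraction of the entropy revealed by the group.

### 4.2 Ergodic data and arbitrary reference scenarios

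Let $Z_s$ be minus the logarithm of the probability of the word $(\xi^1,\dots,\xi^s)$, with $Z_0=0$. By the Shannon–McMillan–Breiman theorem [7], $Z_s/s$ converges almost surely to the entropy rate $h$.

**Theorem 4.2** *For a stationary program with $h>0$, the limit $\Delta=\lim_H(RP-WS)/H$ exists, and*
$$RP-MEGSO(k,\mathscr R)=\pi(\mathscr K)\,\min\Big\{1,\frac{\log(K/k)}{h\,(H-1)}\Big\}(RP-WS)+o(H)$$
*uniformly in $\mathscr R$ and $k$. If the letters are independent, the error is $O(\sqrt H)$, again uniformly.*

*Proof* Let $L=\log(K/k)$. Let $T$ be the right side of (3), now evaluated on every scenario. Put
$$P_t(j)=\sum_{s\le t}f_s(x^*,j),\qquad W_t(j)=\sum_{s\le t}f_s(x^j,j).$$
We show that there are constants $v,v^\circ$ and a sequence $\varepsilon_H=o(H)$ such that, for all $1\le t\le H$ and all $L\geq 0$:

(i) $E|P_t-vt|\le\varepsilon_H$;

(ii) $E|W_t-v^\circ t|\le\varepsilon_H$;

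(iii) $E\big|H-T-\min\{n,L/h\}\big|\le\varepsilon_H$.

For independent letters we show that one can take $\varepsilon_H=O(\sqrt H)$.

These estimates suffice. Put $\Delta=v-v^\circ$, so that $|RP-WS-\Delta H|\le2\varepsilon_H$. Let $t_0$ be an integer nearest to $H-\min\{n,L/h\}$. By (iii) and $|d_t|\le C$,
$$\Lambda=E\Big[\mathbf 1_{\mathscr K}\sum_{t>t_0}d_t\Big]+O(\varepsilon_H+1).$$
By (i) and (ii), the expectation is $\kappa\Delta(H-t_0)+O(\varepsilon_H)$. Theorem 3.1 then gives the result.

(i) Let $RP_t$ be the optimal value with $t$ stages, and put $a_m=RP_{m+1}+G$. Follow an optimal plan for $m$ letters, and then recover an optimal plan for the next $m'$ letters. By stationarity this shows that $a_{m+m'}\le a_m+a_{m'}$. Hence $v:=\lim a_m/m=\inf a_m/m$ exists, and
$$EP_t\ge RP_t\ge v(t-1)-G.\tag{10}$$

Fix $m$. Let $g(\xi^1,\dots,\xi^m)$ be $G$ plus the cost of an optimal $(m+1)$-stage plan on that word, so that $Eg=a_m$. For each offset $o\in\{0,\dots,m-1\}$, divide the letters after $\xi^o$ into blocks of length $m$. Let $y^o$ recover this optimal plan on each complete block and act arbitrarily elsewhere.

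Up to stage $t$, the cost of $y^o$ is at most $2mC$ plus the sum of $g$ over the blocks completed by then. Apply Lemma 3.2 to $y^o$, call its martingale $M^o$, and average over $o$:
$$P_t\le\frac1m\sum_{s=0}^{t-m-1}g(\xi^{s+1},\dots,\xi^{s+m})+2mC+G-\frac1m\sum_oM^o_t.$$
We have $E|M^o_t|\le G\sqrt H$. The $L^1$ ergodic theorem therefore gives $\max_{t\le H}E(P_t-ta_m/m)_+=o(H)$. As $m$ is arbitrary, $\max_{t\le H}E(P_t-vt)_+=o(H)$. Together with (10), this proves (i).

For independent letters, (8) shows that $v$ is the constant in the proof of Lemma 4.1. The sum of $P_t$ and the value of $V_{H-t}$ at the stage-$t$ decision of $x^*$ is a martingale starting at $RP=vH+O(1)$. By (4) and (8), its increments are at most $C+2G$ in absolute value. Using (8) again gives $E|P_t-vt|=O(\sqrt H)$.

(ii) Let $\zeta_m$ be the optimal cost of the deterministic $(m+1)$-stage problem on the word $(\xi^1,\dots,\xi^m)$. Lemma 3.1 with $s=0$ gives
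$$\zeta_{t-1}\le W_t\le\zeta_{t-1}+G.$$
By recovery, $\zeta_m+G$ is a nonnegative integrable subadditive process over an ergodic shift. Kingman's theorem [10] states that such a process, divided by $m$, converges in $L^1$ to a constant $v^\circ$. This proves (ii).

For independent letters, $\inf_uU_m(u)\le\zeta_m\le C+\sup_uU_m(u)$, so (9) gives $E\zeta_m=mv^\circ+O(1)$. Changing one letter changes $\zeta_m$ by at most $C+G$: keep the earlier decisions, act arbitrarily at the changed stage, and then recover. The Efron–Stein inequality [5] gives $\operatorname{Var}\zeta_m\le m(C+G)^2$, which proves the $O(\sqrt H)$ estimate.

(iii) By definition,
$$H-T=\#\{0\le s\le n:\ Z_n-Z_s<L\}.$$
Let $\eta=\max_{s\le n}|Z_s-hs|$. The count differs from $\min\{n,L/h\}$ by at most $\min\{H,\,1+2\eta/h\}$, a quantity that does not involve $L$. Almost surely $\eta/n\to0$, so bounded convergence gives (iii). For independent letters, Doob's inequality gives $E\eta=O(\sqrt n)$. □

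### 4.3 Sharpness

**Example 4.1** Let the letters be independent fair bits, and let $n\ge3$ be odd. At each stage one guesses the next bit and pays $1$ for a wrong guess. This program is stationary with $G=C=1$. Every plan is optimal, $RP=n/2$ and $WS=0$.

Let $\mathscr K$ consist of the words with a majority of ones, and let $k=1$. Then $\kappa=1/2$ and $\tau_j=2$ on $\mathscr K$. Put $\beta=E|\xi^1+\dots+\xi^n-n/2|$, which has order $\sqrt n$. Taking for $x^*$ the plan that always guesses $0$, or always $1$, gives respectively
$$\Lambda_0=\frac{n-1}4+\frac{n-1}{2n}\beta,\qquad\Lambda_1=\frac{n-1}4-\frac{n-1}{2n}\beta.$$
By the left inequality of Theorem 3.1, the gap is at least $\Lambda_0-7$. It therefore exceeds both $\Lambda_1$ and the main term $(n-1)/4$ of Theorem 4.2 by a quantity of order at least $\sqrt H$.

Thus the order $\sqrt H$ is optimal in both theorems. Theorem 4.1 does not extend to arbitrary reference sets.

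The same program shows that value is not proportional to information for general signals. A copy of the bits, each flipped independently with probability $\epsilon<1/2$, is worth the fraction $1-2\epsilon$ of $RP-WS$. It reveals the fraction $1+\epsilon\log_2\epsilon+(1-\epsilon)\log_2(1-\epsilon)$ of the entropy.

**Example 4.2** Suppose instead that all $n$ guesses must be made at the root. The recovery cost then grows with $H$. Take $R=0$, and let $\phi_s$ be the proportion of members of $\Psi$ whose $s$-th bit is $1$. The gap is
$$\sum_{s=1}^n\mathbb E|\phi_s-1/2|\le \frac{n}{2\sqrt k}.$$
For $k=4$ this is at most $n/4$, while the main term of (1) is $(n-2)/2$. So bounded recovery cost cannot be omitted.

## 5 Size of the Group Subproblems

The choice of $R$ is left in [12] to an analysis of the particular problem. For long horizons, Theorem 4.2 settles it as far as the exponential growth rate of the subproblem size is concerned.

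Let $h_0=\lim_H(\log S)/H$. The limit exists because the logarithm of the number of words is subadditive, and $h_0\ge h$. For $0<\theta<1$, let $m_H(\theta)$ be the least value of $k+R$, over all reference sets and group sizes, for which
$$MEGSO(k,\mathscr R)\ge WS+\theta\,(RP-WS).$$

**Corollary 5.1** *For a stationary program with $h>0$ and $\Delta>0$,*
$$\lim_{H\to\infty}\frac{\log m_H(\theta)}H=\min\{h,\ h_0-(1-\theta)h\}.$$

*Proof* By Theorem 4.2, the gap divided by $RP-WS$ equals $\kappa\min\{1,L/(hn)\}+o(1)$, uniformly. Fix a small $\epsilon>0$. By the Shannon–McMillan–Breiman theorem, some set of at most $e^{(h+\epsilon)H}$ scenarios has probability tending to one. Every set of at most $e^{(h-\epsilon)H}$ scenarios has probability tending to zero, uniformly.

(i) Take the first of these sets as $\mathscr R$, less one scenario if necessary, and take $k=1$. Then $\kappa\to0$, and the accuracy is reached for large $H$. It is also reached with $\mathscr R=\emptyset$ and $k=\lceil Se^{-(1-\theta-\epsilon)hn}\rceil$. Letting $\epsilon\to0$ gives the upper bound.

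(ii) Let $\gamma$ be the claimed limit, and suppose that $k+R\le e^{(\gamma-\epsilon)H}$. Since $\gamma\le h\le h_0$, we have $\kappa\to1$ and $K/S\to1$. Moreover $L\ge((1-\theta)h+\epsilon-o(1))H$. The relative gap therefore exceeds $1-\theta$ for large $H$. □

Reference scenarios thus give the smaller exponent exactly when $h_0>(2-\theta)h$, that is, when the probability is concentrated on sufficiently few scenarios.

For independent equiprobable data the opposite holds. Groups of $S^{\theta+o(1)}$ free scenarios suffice, whereas $k=1$ requires at least $(\theta-o(1))S$ reference scenarios. This comparison concerns the size of each subproblem, not their number.

The theorems also describe the stopping test of Algorithm 1 in [12]. Its upper bound $MEGS(k,R)$ fixes only the first-stage decision, so in a stationary program $0\le MEGS-RP\le C+G$. The tested difference $MEGS-MEGSO$ therefore obeys the same formulas, with at most $C+G$ added to the error.

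## 6 Numerical Results

We compare (1) with the values published in [12] for a mixed-integer transportation problem with five stages and $S=54$ scenarios. That paper reports $WS=257317.60$ and $MEGSO(1,1)=257472.82$, the latter being $5.161\%$ below $RP$. Hence $RP-WS$ is $5.218\%$ of $RP$. Treating the scenarios as equiprobable, the main term of (1) predicts the percentage gap
$$5.218\cdot\frac{54-R}{54}\cdot\frac{\log((54-R)/k)}{\log54},$$
with no fitted parameter.

**Table 1** Percentage gaps from Tables 2–4 of [12], with predictions in parentheses.

| $R$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| 1 | 5.161 (5.10) | 3.995 (4.21) | 3.528 (3.69) |
| 10 | 4.191 (4.03) | 3.279 (3.29) | 2.940 (2.86) |
| 20 | 2.927 (2.90) | 2.352 (2.33) | 2.024 (2.00) |
| 30 | 1.830 (1.85) | 1.420 (1.44) | 1.174 (1.21) |
| 40 | 0.830 (0.90) | 0.602 (0.66) | 0.489 (0.52) |
| 50 | 0.113 (0.13) | 0.060 (0.07) | 0.026 (0.03) |

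**Table 2** Percentage gaps for $R=40$ from Table 5 of [12], and predictions.

| $k$ | 4 | 5 | 6 | 8 | 10 | 12 | 14 |
|---|---|---|---|---|---|---|---|
| reported | 0.40 | 0.33 | 0.28 | 0.19 | 0.12 | 0.05 | 0 |
| predicted | 0.42 | 0.35 | 0.29 | 0.19 | 0.11 | 0.05 | 0 |

In the entries shown, the discrepancy is at most $0.22$ percentage points. This agreement is an observation and not a consequence of the theorems. The horizon is short, the branching is not constant, and we have not verified Assumption 2.1 for this instance.

## 7 Conclusions

When recovery has bounded cost, $MEGSO$ behaves as if each free scenario became known once its conditional probability exceeds $k/K$. For stationary programs with bounded stage costs, positive entropy rate and a value of perfect information growing linearly with the horizon, the relative gap is then asymptotically determined by the scenario probabilities, the reference set and $k$. The costs and constraints enter the leading term only through $RP-WS$.

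The analysis uses the uniform averaging over groups that defines $MEGSO$. It does not cover groups selected using the costs, as is possible in refinement chains [13], or bounds for distributionally robust programs [3].
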